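# How Much Communication Is Needed to Control an Unstable Linear System Through a Noisy Nonlinear Sensor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable linear plant can be stabilized only if information reaches the controller at the expansion rate $R_{\exp}$. This holds whether the bottleneck is a digital link or a prescribed sensor. This paper places the two in series and shows that their requirements do not separate. Consider a plant of any dimension with $R_{\exp}>0$ whose initial state has a density. If the output laws of the sensor overlap and its open-loop complexity is sublinear, the minimum link rate is *strictly larger* than $R_{\exp}$. This covers every bounded semialgebraic sensor in nondegenerate Gaussian noise.

We then quantify the excess for scalar plants with a positive unstable pole and a saturating sensor, assuming a Gaussian initial state, i.i.d. disturbances with finite moments, and shared randomness. The exact threshold for stability in probability is given by a limit of finite-block problems, with an error bound. As $R_{\exp}$ approaches the capacity $C$ of the saturated sensor, the required rate tends to the logarithm of the number of distinct likelihood ratios. With Gaussian readout noise it diverges as $\frac12\log\frac1{C-R_{\exp}}+O(1)$. As $R_{\exp}\to0$, for overlapping saturation laws with Chernoff information $E_{\rm Ch}$, the excess rate for mean-square stability is $2^{-(1+o(1))E_{\rm Ch}/(3R_{\exp})}$. For the $\rho$th moment, $3$ is replaced by $1+\rho$.

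## I. Introduction

A networked controller sees its plant through two devices. A sensor turns the state into measurements, and a link carries a finite description of those measurements. The designer chooses the code on the link but usually has to accept the sensor as it is. How fast must the link be?

For linear sensors, the data-rate theorem gives the answer. Under standard detectability and noise assumptions, the critical rate is the expansion rate $R_{\exp}$ of the plant [3], [4]. Measurement noise does not change it [4], [5]. For a fully observed scalar plant with light-tailed noise, it is also the same for every moment [6]. Bounded measurement noise is likewise harmless over noisy channels [7].

Li *et al.* [1], [2] studied the other device. For a prescribed observation law and an unlimited link, they showed that mean-square stabilization requires a directed information rate of at least $R_{\exp}$. Since the same number appears in both settings, one might expect that a sensor and a link that are each adequate remain adequate in series.

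Related work does not decide this. Noisy comparisons can locate a point at the capacity of the comparison channel [9]–[12], and noisy binary observations have been used for scalar control [13]. In those problems, every answer is available when the next question is chosen. Structural results cover a noisy sensor followed by a channel [8], but give no rate threshold. We know of no earlier determination of the rate needed behind a fixed noisy saturating sensor.

The expectation turns out to be false. A saturating sensor keeps supplying new information only if the controller keeps steering the state toward its transition region. The steering commands must cross the link before the encoder is sure of them, so part of the link carries sensor noise. If the encoder waits until it is sure, the sensor wastes its samples. The contributions are as follows.

- **Failure of the data-rate theorem (Theorem 1).** In any dimension, for every sensor with overlapping output laws and sublinear open-loop complexity, we give an explicit $\Delta>0$ such that the state diverges almost surely at all rates below $R_{\exp}+\Delta$.
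- **The exact threshold (Theorem 2).** For scalar plants with saturating sensors (Assumption 2), stability in probability at link rate $R$ is possible if $R_{\exp}<F(R)$ and impossible if $R_{\exp}>F(R)$. The function $F$ depends only on the two saturation laws. It coincides with $\min\{R,C\}$ exactly when they are mutually singular.
- **Incompressibility near the sensing limit (Theorem 3).** In the same setting, the excess can be arbitrarily large. For example, a sign sensor that errs with probability $0.45$ has $C\approx0.0072$ bit, yet the required rate tends to one full bit per sample as $R_{\exp}\uparrow C$.
- **A sharp law for slow plants (Theorem 4).** In the same setting, with overlapping saturation laws, we find the exact exponent of the excess as $R_{\exp}\downarrow0$ for every moment. The minimum rate depends on the moment.

The main tool is a count of the message words that an encoder can produce reliably. It refines the usual volume argument, as presented in [6, Thm. 3]. We also borrow zooming [4], [6], [15], quantile queries [9], [11], Shtarkov's integral [14], tilting with exponent $1/(1+\rho)$ [16], and the use of long runs to signal errors [17].

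Section II sets up the model. Sections III and IV give the necessary and the sufficient conditions. Section V evaluates the threshold in the two limiting regimes, and Section VI concludes.

*Notations:* Logarithms are to base two, $\mathbf y^t=(\mathbf y_0,\dots,\mathbf y_t)$, and $\operatorname{sgn}0=+$. The letter $c$ denotes a positive constant that may change from line to line. All given maps are Borel, so the suprema over $\theta$ below are universally measurable.

## II. System Model and Preliminaries

### A. Plant, Sensor, and Link

The plant is
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B\mathbf u_t+\mathbf w_t,\qquad t\ge0,$$
where $\mathbf x_0$ has a density. The matrix $\mathbf A$ has $n_u$ eigenvalues of modulus at least one, and
$$r:=R_{\exp}=\sum_{|\lambda_i(\mathbf A)|\ge1}\log|\lambda_i(\mathbf A)|>0 .$$
At each time, the sensor uses fresh randomness to draw $\mathbf y_t$ from a density $p(\cdot|\mathbf x_t)$ with respect to a fixed $\sigma$-finite measure.

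A *scheme* consists of finite alphabets $\mathcal M_t$, an encoder $m_t=\mu_t(\mathbf y^t,\omega)\in\mathcal M_t$, and a controller $\mathbf u_t=\phi_t(m^t,\omega)$. Here $\omega$ is shared randomness, and $\mathbf x_0$, $(\mathbf w_t)_{t\ge0}$, and $\omega$ are independent. Following [4], the *rate* is the average
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\log|\mathcal M_t| .$$

**Definition 1.** For $\rho>0$, a scheme is *$\rho$-stable* if $\sup_t\mathbb E\|\mathbf x_t\|^\rho<\infty$. It is *$0$-stable*, or stable in probability, if the laws of $\mathbf x_t$ are tight. The infimum of the rates of $\rho$-stable schemes is $R_\rho^*$.

Thus $R_\rho^*$ is nondecreasing in $\rho$, and $R_2^*$ is the rate needed for mean-square stability.

### B. Two Classes of Sensors

The *overlap* and the *open-loop complexity* of a sensor are
$$\delta:=\int\inf_{\mathbf x}p(\mathbf y|\mathbf x)\,d\mathbf y,\qquad 
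\mathcal L_\tau:=\sup_{L_1,\dots,L_\tau}\log\int\sup_\theta\prod_{j=1}^\tau p(\mathbf y_j|L_j\theta)\,d\mathbf y_1\cdots d\mathbf y_\tau ,$$
where the $L_j$ range over affine maps of the state space. Put $b:=\max\{1,\mathcal L_1\}$.

**Assumption 1.** $\delta>0$, $\mathcal L_1<\infty$, and $\mathcal L_\tau/\tau\to0$.

**Proposition 1.** *Let $\mathbf y=g(\mathbf x)+\mathbf v$, with $\mathbf v$ nondegenerate Gaussian. Suppose that each coordinate of $g$ is a bounded monotone function of a semialgebraic function $f_i$. Then Assumption 1 holds, with $\mathcal L_\tau=O(\log\tau)$.*

*Proof.* Boundedness of $g$ gives $\delta>0$ and $\mathcal L_1<\infty$. Quantize each coordinate of $g$ with step $1/\tau$. The quantized values of $g(L_1\theta),\dots,g(L_\tau\theta)$ are determined by $O(\tau^2)$ comparisons of the numbers $f_i(L_j\theta)$ with constants. They are therefore determined by the signs of $O(\tau^2)$ polynomials in $\theta$ of bounded degree. In fixed dimension, these polynomials have $\tau^{O(1)}$ sign patterns [19].

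Two values of $\theta$ with the same pattern have product densities within a factor $\exp\big(\frac c\tau\sum_j(1+\|\mathbf y_j\|)\big)$. The mean of this factor is bounded uniformly in $\theta$, $\tau$, and the maps. Summing over one representative of each pattern proves the claim. ∎

Examples include clipped, sigmoidal, quantized, and direction-only measurements with Gaussian readout noise. The exact results concern a second class.

**Assumption 2.** The plant is $x_{t+1}=ax_t+u_t+w_t$ with $a=2^r>1$. The initial state is nondegenerate Gaussian. The $w_t$ are i.i.d. with all moments finite, and may be zero. There are distinct laws $p_+,p_-$ and $\beta>0$ such that
$$\|p(\cdot|\pm x)-p_\pm\|_1\le c\,x^{-\beta},\qquad x>0. \tag{1}$$

Such a sensor is arbitrary on bounded sets. Its *comparator* is the sensor $p_{\operatorname{sgn}x}$. Along a line, $\tau$ affine functions have at most $\tau+1$ sign patterns. The comparator therefore has $b=1$ and $\mathcal L_\tau\le\log(\tau+1)$.

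Let $C$ be the capacity of the binary-input channel $(p_-,p_+)$, and let
$$e_n:=\int\min\{p_+^{\otimes n},p_-^{\otimes n}\},\qquad E_{\rm Ch}:=-\inf_{0<s<1}\log\int p_+^sp_-^{1-s}.$$
The sequence $e_n$ is nonincreasing, and $-\frac1n\log e_n\to E_{\rm Ch}>0$ [18]. The limit is finite unless $p_\pm$ are mutually singular.

### C. Blocks and Search Codes

In every converse we condition on $\omega$ and the entire disturbance sequence, and write $\theta=\mathbf x_0$. Then $\mathbf x_t$ equals $\mathbf A^t\theta$ plus a function of $m^{t-1}$.

Divide time into blocks of length $\tau$, and fix the observations preceding a block. Let $Y$ be the observations in the block and $M=\mu(Y)$ its *word* of $\tau$ messages. Write $p_\theta(Y)$ and $P_\theta(M)$ for their laws given $\theta$. On each set $\{\mu(Y)=M\}$, the density $p_\theta$ is a product of the kind that defines $\mathcal L_\tau$.

For the comparator, a block is a *search code*. At step $j\le\tau$, the earlier messages determine a threshold $\xi_j$, the observation has law $p_{\operatorname{sgn}(\theta-\xi_j)}$, and the message is a function of the observations so far. For $\theta$ uniform on $[0,1]$, assign to the code the pair
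$$\Big(\frac1\tau\sum_{j=1}^\tau\log|\mathcal M_j|,\ \ \frac1\tau I(\theta;M)\Big).$$

**Definition 2.** $F_\tau(R)$ is the supremum of the second coordinate over the convex hull of these pairs, subject to the first coordinate being at most $R$.

The function $F_\tau$ is concave and nondecreasing, with $0\le F_\tau(R)\le\min\{R,C\}$. In particular, it is $1$-Lipschitz.

**Lemma 1.** *The thresholds used by a search code cut $[0,1]$ into at most $\tau+1$ cells. Let $\ell$ be the length of the cell containing $\theta$. Given the observations and this cell, $\theta$ is uniform on the cell. There is a law $\bar P$ with $P_\theta\le2^\tau\bar P$ for all $\theta$, and*
$$I(\theta;M)\le\mathbb E\log\frac1\ell\le I(\theta;M)+\log(\tau+1),\qquad \mathbb P\Big(\log\frac1\ell>\tau+s\Big)\le(\tau+1)2^{-s}. \tag{2}$$

*Proof.* The likelihoods of $Y$ and of $M$ are constant on each cell. This gives uniformity and the identity $\mathbb E\log(1/\ell)=I(\theta;M,\text{cell})$, from which the first two inequalities follow. Let $\bar P$ be the law of $M$ when the observations are i.i.d. with density $(p_++p_-)/2$. Then $P_\theta\le2^\tau\bar P$. For each word, the cells shorter than $2^{-\tau-s}$ have total length at most $(\tau+1)2^{-\tau-s}$, which gives the tail bound. ∎

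## III. Necessary Conditions

### A. A Strict Converse for General Sensors

Call a word $M$ *$\varepsilon$-reliable* if $P_\theta(M)>1-\varepsilon$ for some $\theta$. The set of reliable words depends on the earlier observations but not on the true $\theta$. The next lemma uses a dichotomy. Frequent unreliable words waste part of the link, while frequent reliable words convey little if there are few of them. The weights $\kappa_k$ will be needed only for moments.

**Lemma 2.** *Suppose that every block has at most $N\ge1$ reliable words. Let $\kappa_k\in[0,\bar\kappa]$ be a function of $\theta$, the observations before block $k$, and the word $M$ of block $k$. Suppose that, for some $\eta\in(0,1)$,*
$$\kappa_kP_\theta(M)\le1\ \text{ for all }M,\qquad \kappa_kP_\theta(M)\le1-\eta\ \text{ for unreliable }M. \tag{3}$$
*Suppose also that the rate $R$ of the scheme and some $\alpha>0$ satisfy*
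$$R<r+\frac{\alpha\eta}\tau,\qquad \log(2\bar\kappa N)+\mathcal L_\tau+\alpha b\tau<\tau r. \tag{4}$$
*Then there are $c,\gamma>0$ with the following property. If $\theta$ has any law $\pi$, and $\mathcal S$ is a set determined by the first $K$ words with $\pi(\mathcal S)\le v$, then*
$$\mathbb E\Big[\mathbf 1\{\theta\in\mathcal S\}\prod_{k=1}^K\kappa_k\Big]\le c\,v\,2^{(r-\gamma)K\tau}.$$

*Proof.* Let $J$ count the unreliable words among the first $K$. Let $2^{B_K}$ be the number of possible message sequences, so that $B_K\le K\tau(R+o(1))$.

First fix $\theta$ and a message sequence. Integrate $(1-\eta)^{-J}\prod_k\kappa_kp_\theta(Y_k)$ over the observations that produce this sequence, starting with the last block. By (3), each block contributes at most one. Now integrate over $\theta\in\mathcal S$ and sum over sequences. The contribution of $\{J\ge\alpha K\}$ is at most
$$v\,2^{B_K}(1-\eta)^{\alpha K}\le v\,2^{B_K-\alpha\eta K}.$$

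Next, bound each $\kappa_kp_\theta(Y_k)$ by $\bar\kappa\sup_\theta p_\theta(Y_k)$ and integrate over $\theta\in\mathcal S$ first. This gives a factor $v$. The integral of $\sup_\theta p_\theta$ is at most $2^{\mathcal L_\tau}$ over the observations producing any one word, and at most $2^{b\tau}$ over all observations. After inserting the weight $2^{-b\tau J}$, each block therefore contributes at most $\bar\kappa(N2^{\mathcal L_\tau}+1)$. The contribution of $\{J<\alpha K\}$ is at most
$$v\,\big(2\bar\kappa N\,2^{\mathcal L_\tau+\alpha b\tau}\big)^K .$$
By (4), both contributions have the required form. ∎

**Theorem 1 (Strict Excess Rate).** *Under Assumption 1, choose $\tau$ with $\tau R_{\exp}\ge\mathcal L_\tau+3$, and put*
$$\Delta:=\frac{\delta^\tau}{2b\tau^2}>0 .$$
*Every scheme with rate below $R_{\exp}+\Delta$ satisfies $\liminf_t\frac1t\log\|\mathbf x_t\|>0$ almost surely. In particular, $R_\rho^*\ge R_{\exp}+\Delta$ for all $\rho\ge0$.*

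*Proof.* Let $\nu$ be the law of the word when the observations in the block are i.i.d. with density $\delta^{-1}\inf_{\mathbf x}p(\cdot|\mathbf x)$. Then $P_\theta\ge\delta^\tau\nu$ for every $\theta$. Take $\varepsilon=\delta^\tau/2$. A reliable word satisfies $\delta^\tau(1-\nu(M))<\varepsilon$, that is, $\nu(M)>1/2$. There is at most one such word.

Lemma 2 thus applies with $N=1$, $\kappa_k=1$, $\eta=\varepsilon$, and $\alpha=1/(b\tau)$. Condition $\theta$ on the set where both its norm and its density are at most $D$. Given the messages, the event $\|\mathbf x_t\|\le u$ confines the unstable component of $\theta$ to a set of volume at most $cu^{n_u}2^{-rt}$. Applying the lemma through the block containing $t$ gives
$$\mathbb P(\|\mathbf x_t\|\le u)\le c\,u^{n_u}2^{-\gamma t},$$
with $\gamma$ independent of $D$. Take $u=2^{\gamma t/(2n_u)}$, apply the Borel–Cantelli lemma, and let $D\to\infty$. ∎

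**Remark 1.** Variable-length prefix-free messages do not remove the gap. By Kraft's inequality, at most $2^{RT}$ message sequences have total length at most $RT$ by time $T$. Restrict the first sum in Lemma 2 to these sequences. For $R<r+\Delta$, the probability of having both such a sequence and a state in a given bounded set tends to zero. A $0$-stable scheme must therefore send at least $r+\Delta$ expected bits per step asymptotically.

### B. Saturating Sensors

From now on, Assumption 2 is in force. We first show that the behavior of the sensor near the origin cannot rescue a scheme that fails with the comparator.

Take $x_0$ uniform on $[-L,L]$. The Gaussian law dominates a multiple of this law, so instability for some $L$ implies instability under Assumption 2. Run the scheme twice with the same $x_0$, $\omega$, and disturbances: once with the actual sensor and once with its comparator. Couple the observations maximally for as long as they have agreed. In the converse arguments, $x_t$ denotes the state of the comparator loop.

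**Lemma 3.** *Let $\lambda_k\in[0,\bar\lambda]$ be determined by the end of block $k$, with conditional mean one given $x_0$ and all preceding observations. Let $\mathbb Q$ have density $\lambda_1\cdots\lambda_K$ on the first $K$ blocks. Suppose that*
$$\mathbb Q(|x_t|\le u)\le\big(c\,u\,2^{-\gamma t}/L\big)^\chi\qquad\text{for all }t,u, \tag{5}$$
*where $\bar\lambda,c,\gamma,\chi>0$ do not depend on $L$. Let $\mathcal E_K$ be the event that the two loops have the same observations and $|x_t|\ge2^{\gamma t/2}$ for all $t<K\tau$. For large $L$, $\mathbb Q(\mathcal E_K)\ge1/2$ for every $K$.*

*Proof.* Put $u_t=\sqrt L\,2^{\gamma t/2}$. By (5), $\sum_t\mathbb Q(|x_t|\le u_t)=O(L^{-\chi/2})$. By (1), the $\mathbb Q$-probability that the first disagreement occurs at time $t$ while $|x_t|>u_t$ is at most $\bar\lambda c\,u_t^{-\beta}$. These terms sum to $O(L^{-\beta/2})$. ∎

**Proposition 2.** *Suppose that $r>F_\tau(R)+\log(\tau+1)/\tau$ for some $\tau$. Under every scheme of rate at most $R$, the state grows exponentially with positive probability.*

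*Proof.* Work in the comparator loop. Let $\mathcal J_0=[-L,L]$. Cut $\mathcal J_{k-1}$ at the thresholds of block $k$, and let $\mathcal J_k$ be the piece containing $\theta$. Let $\mathcal G_k$ be generated by these intervals and the observations through block $k$. By Lemma 1 and induction, $\theta$ is uniform on $\mathcal J_k$ given $\mathcal G_k$.

Let $\ell_k=|\mathcal J_k|/|\mathcal J_{k-1}|$, and let $R_k$ be the rate of block $k$. The mean and tail bounds in (2) give, for $0<\chi\le1/2$,
$$\log\mathbb E[\ell_k^{-\chi}\mid\mathcal G_{k-1}]\le\chi\big(\tau F_\tau(R_k)+\log(\tau+1)\big)+c_\tau\chi^2 .$$
Since $F_\tau$ is concave and continuous, there are $\chi,\gamma>0$ such that $\mathbb E(2L/|\mathcal J_k|)^\chi\le c\,2^{\chi(r-\gamma)k\tau}$.

For $t$ in block $k+1$, the bound $P_\theta\le2^\tau\bar P$ yields
$$\mathbb P(|x_t|\le u\mid\mathcal G_k)\le\min\Big\{1,\frac{2^{\tau+1}ua^{-t}}{|\mathcal J_k|}\Big\}\le\Big(\frac{2^{\tau+1}ua^{-t}}{|\mathcal J_k|}\Big)^\chi .$$
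Taking expectations proves (5) with $\lambda_k=1$. The events $\mathcal E_K$ decrease, so their intersection has probability at least $1/2$. ∎

## IV. Sufficient Conditions

### A. From Search to Stabilization

A *cycle* is a search procedure for an arbitrary real $\theta$, run with the comparator. It draws a fresh variable $U$, uniform on $[-1,1]$, from $\omega$. It uses thresholds in $U+\Gamma$ for a finite set $\Gamma$, and stops after $T\le T_0$ samples. It returns a center $\hat\theta\in[-3,3]$ and a radius $\ell\in[1/G_0,G_0]$. The thresholds, the stopping rule, and the output depend causally on $U$ and the messages.

For $H\ge1$ and $\sigma\ge\rho>0$, let $\Phi(u)=1$ for $u\le1$ and $\Phi(u)=Hu^\sigma$ for $u>1$. The *gain* of the cycle is
$$X:=(a^T\ell)^\rho\,\frac{\Phi(2|\theta-\hat\theta|/\ell)}{\Phi(|\theta|)} . \tag{6}$$

**Lemma 4.** *Consider cycles with common $\Gamma,T_0,G_0,\Phi$ that satisfy $\sup_\theta\mathbb E_\theta X\le\gamma<1$. Running them consecutively gives a $\rho$-stable scheme for the actual plant and sensor, using only the messages of the cycles.*

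*Proof.* See Appendix A. ∎

A *comparison* holds one threshold for at least $n$ samples and sends the result of a likelihood ratio test as one bit. It errs with probability at most $e_n$.

Each of our cycles opens with comparisons at $U-2$, $U$, and $U+2$. If the answers place $\theta$ in $[U-2,U)$ or in $[U,U+2)$, that interval is *selected*. Otherwise the cycle *zooms out*, returning $\hat\theta=0$ and $\ell=G$ for a constant $G$. When $|\theta|\le1$, one of the two intervals almost surely contains $\theta$, and the relative position of $\theta$ in that interval is uniform.

### B. The Exact Threshold

**Proposition 3.** *There is $c_1$, depending only on $p_\pm$, with the following property. If $r<F_\tau(R)-c_1(\log\tau)^2/\tau$ for some $\tau\ge2$, then some scheme of rate at most $R$ is $\rho$-stable for some $\rho>0$.*

*Proof.* By enlarging $c_1$, we may assume that $\tau$ is large and that $R':=R-(\log(\tau+1)+2)/\tau>0$. Note that $a\le2$.

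By Carathéodory's theorem, a mixture of three codes attains $F_\tau(R')$ within $1/\tau$. Round its weights down to multiples of $1/\tau$, and give the remaining weight to a code that sends nothing. This yields a list of $\tau$ codes. Together they use at most $\tau^2R'$ bits, and their mutual informations sum to at least $\tau^2F_\tau(R)-O(\tau\log\tau)$.

After its opening, the cycle has $\tau$ stages. Stage $i$ runs the $i$th code, rescaled to the current interval. It then identifies the cell of $\theta$ using $\lceil\log(\tau+1)\rceil$ comparisons. The identified cell, of relative length $\ell_i$, becomes the current interval. The output is the final midpoint and
$$\ell=2\prod_{i=1}^\tau\max\{\ell_i,4^{-\tau}\}.$$

Give each comparison $O(\log\tau)$ samples, so that it errs with probability at most $\tau^{-5}$. The cycle then has a fixed length $T=\tau^2+O(\tau\log^2\tau)$ and uses at most $\tau^2R$ bits. A cycle that zooms out is padded to the same schedule.

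First evaluate (6) with $\rho=1$, $\sigma=2$, $G=2^{T+3}$, and $H=2^{2T+4}$. Put $X'=\max\{X,4^{-T}\}$. Since $4^{-T}\le\ell\le G$, we always have $|\log X'|\le cT$. Some comparison errs with probability $O(\tau^{-4}\log\tau)$. Replacing all comparisons by their true answers therefore changes $\mathbb E\log X'$ by $o(1)$. With true answers, there are two cases.

- If $|\theta|>1$, a selected interval gives $X\le2^{T+1}/H$. Zooming out gives $X\le\max\{2^TG/H,\,2^{T+2}/G\}$. In both cases $X'\le1/2$.
- If $|\theta|\le1$, then $X'=a^T\ell$, and every stage starts from a conditionally uniform relative position. By (2), the floor $4^{-\tau}$ costs at most two bits per stage in expectation. Hence $\mathbb E\log X'\le rT-\tau^2F_\tau(R)+O(\tau\log\tau)\le-1$, provided $c_1$ is large.

Thus $\mathbb E_\theta\log X'\le-1/2$ for every $\theta$. Since $\log X'$ is uniformly bounded, $\sup_\theta\mathbb E_\theta X^\rho<1$ for small $\rho>0$. The variable $X^\rho$ is the gain for the parameters $\rho$, $\sigma=2\rho$, and $H^\rho$, so Lemma 4 applies. ∎

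**Theorem 2 (Sensor and Link in Series).** *Under Assumption 2, the limit $F(R):=\lim_\tau F_\tau(R)$ exists, and for all $\tau\ge2$,*
$$F_\tau(R)-c_1\frac{(\log\tau)^2}\tau\le F(R)\le F_\tau(R)+\frac{\log(\tau+1)}\tau .$$
*If $R_{\exp}<F(R)$, some scheme of rate at most $R$ is $\rho$-stable for some $\rho>0$, and hence stable in probability. If $R_{\exp}>F(R)$, no scheme of rate at most $R$ is stable in probability.*

*Proof.* The functions $F_\tau$ do not depend on the plant, and no $r>0$ can satisfy the hypotheses of both Propositions 2 and 3. Therefore
$$F_\tau(R)-c_1\frac{(\log\tau)^2}{\tau}\le F_{\tau'}(R)+\frac{\log(\tau'+1)}{\tau'}$$
for all $\tau,\tau'\ge2$. This gives the limit and the two bounds. The propositions then give the two conclusions. ∎

## V. Sharp Laws for the Excess Rate

### A. Plants Near the Sensing Limit

Draw $y$ from $(p_-+p_+)/2$, and put $z(y)=p_-(y)/(p_-(y)+p_+(y))$. Let $Z\in\{2,3,\dots,\infty\}$ be the size of the support of $z(y)$. It counts the distinct likelihood ratios of the saturated sensor.

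**Theorem 3 (Incompressibility).** *Under Assumption 2, $F(R)=C$ if and only if $R\ge\log Z$, and*
$$\lim_{R_{\exp}\uparrow C}R_0^*=\log Z .$$
*If the law of $z(y)$ has a nonzero absolutely continuous part, as it does for Gaussian readout noise, then $C-F(R)=\Theta(4^{-R})$ and*
$$R_0^*=\frac12\log\frac1{C-R_{\exp}}+O(1)\qquad\text{as }R_{\exp}\uparrow C .$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *If $p_\pm$ are mutually singular, then $F(R)=\min\{R,C\}$ for all $R$. Otherwise,*
$$F(R)<\min\{R,C\}\qquad\text{for all }0<R<\log Z .$$

*Proof.* In the singular case, $Z=2$ and $F(1)=C=1$, so concavity gives the claim. Otherwise the comparator satisfies Assumption 1. Given $R>0$, Theorem 1 provides one $\Delta>0$ valid for all $r\ge R/2$. By Theorem 2, this excludes $F(R)=R$. Theorem 3 excludes $F(R)=C$. ∎

A plant with $F(R)<R_{\exp}<\min\{R,C\}$ can thus be stabilized in probability through the sensor alone, and through the link alone, but not through both.

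### B. Slowly Expanding Plants

For the comparator, the count of reliable words has a sharp form. Each doubling of their number costs $n$ samples, however the thresholds are placed.

**Lemma 5.** *If $\varepsilon\le e_n/2$, a search code of length $\tau$ has at most $2^{\tau/n}$ $\varepsilon$-reliable words.*

*Proof.* For each reliable word, choose a *witness* $\theta$ that gives it probability above $1-\varepsilon$. Suppose that the words of witnesses $\theta<\theta'$ first differ at step $j$. Their thresholds $\xi_1,\dots,\xi_j$ coincide. Let $i$ of these thresholds lie in $(\theta,\theta']$.

With the thresholds held fixed, the two product laws of $(y_1,\dots,y_j)$ have overlap $e_i$. The sets of observations producing the two prefixes are disjoint, and each has probability above $1-\varepsilon$ under its own law. Hence $e_i<2\varepsilon\le e_n$, and so $i>n$.

We now group consecutive witnesses into clusters. At depth zero, all witnesses form one cluster. Inductively, the members of a cluster at depth $j-1$ share their first $j-1$ messages, and hence share $\xi_1,\dots,\xi_j$. Cut the cluster at every gap between neighbors that contains at least $n$ of these thresholds. By the preceding paragraph, each piece shares its $j$th message. The pieces are the clusters at depth $j$.

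Give a cluster at depth $j$ the weight $2^{i/n}$, where $i$ counts those of $\xi_1,\dots,\xi_j$ that lie in its gaps. Adding a threshold multiplies a weight by at most $2^{1/n}$. A cut does not increase the total weight, because
$$2^{i_1/n}+2^{i_2/n}\le2^{(i_1+i_2+n)/n}.$$
At depth $\tau$, the total weight is at most $2^{\tau/n}$, and every cluster is a single witness of weight one. ∎

**Theorem 4 (Exponent of the Excess Rate).** *Under Assumption 2, fix the sensor and the laws of $x_0$ and $w_t$. Suppose that $p_\pm$ are not mutually singular. For every $\rho\ge0$,*
$$\lim_{R_{\exp}\downarrow0}\ R_{\exp}\,\log\frac1{R_\rho^*-R_{\exp}}=\frac{E_{\rm Ch}}{1+\rho}.$$

*Proof.* See Appendix C. ∎

In particular, $R_{\exp}<R_0^*<R_2^*<\infty$ for all sufficiently slow plants. For a sensor that clips $x$ to $[-h,h]$ and adds $\mathcal N(0,\sigma_v^2)$ noise, $E_{\rm Ch}=h^2\log e/(2\sigma_v^2)$.

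## VI. Conclusion

Behind a sensor satisfying Assumption 1, the critical link rate is strictly above the expansion rate. For scalar plants with saturating sensors, we determined the threshold for stability in probability and its behavior near the sensing limit. For slow plants, we also found the exponent of the excess for every moment.

The formula for $F$ is a limit with an error bound and is not single-letter. The exact mean-square threshold away from the slow regime remains open, as do exact thresholds for vector plants and for noisy links.

## Appendix A: Proof of Lemma 4

*Construction.* Each cycle starts with a scale $S\ge S_0\ge1$, known at both ends of the link, and an unknown error $\tilde x$. Its target is $\theta=\tilde x/S$. The first cycle starts at time $1$, with $S=S_0$ and $\tilde x=ax_0+w_0$.

The controller chooses its inputs so that the state at the $j$th sample of the cycle is
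$$a^{j-1}S(\theta-\xi_j)+\tilde w_j,$$
where $\tilde w_j$ is the effect of the disturbances since the cycle began. The next cycle uses
$$\tilde x'=a^TS(\theta-\hat\theta)+\tilde w_{T+1},\qquad S'=\max\{a^TS\ell,\,S_0\}.$$
The required inputs are known to the controller. They are $-S_0\xi_1$ at time $0$, then $a^jS(\xi_j-\xi_{j+1})$ within a cycle, and $a^TS(\xi_T-\hat\theta)-S'\xi_1'$ at its end.

*Drift.* Let $V=S^\rho\Phi(|\tilde x|/S)$, so that $V\ge\max\{S,|\tilde x|\}^\rho$. Let $V'$ be its next value, and let $V''$ be that value computed with the scale $a^TS\ell$. Since $\sigma\ge\rho$, we have $V'\le V''+S_0^\rho$. With $\bar w=\max_{j\le T_0+1}|\tilde w_j|$, we always have
$$V''\le cV(1+\bar w)^\sigma, \tag{7}$$
where $c$ does not depend on $S_0$.

Couple the cycle to its comparator run. Call it *good* if the following hold:

- $\bar w\le\sqrt{S_0}$;
- the distance from $\theta$ to $U+\Gamma$ is at least $2/\sqrt{S_0}$;
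- the two runs have the same observations.

Under the first two conditions, every state in the cycle has sign $\operatorname{sgn}(\theta-\xi_j)$ and modulus at least $\sqrt{S_0}$. The conditional probability of a bad cycle is therefore at most
$$\mathbb P(\bar w>\sqrt{S_0})+2|\Gamma|/\sqrt{S_0}+cT_0S_0^{-\beta/2}.$$
This tends to zero as $S_0\to\infty$, uniformly in $\theta$ and $S$.

Take $S_0\ge4G_0^2$. In a good cycle, $|\tilde x'|/(a^TS\ell)\le|\theta-\hat\theta|/\ell+1/2$. Since $\Phi(u+1/2)\le\Phi(2u)$, this gives $V''\le VX$. For bad cycles, use (7) and the Cauchy–Schwarz inequality. For large $S_0$, the successive values $V_i$ then satisfy
$$\mathbb E[V_{i+1}\mid\text{past}]\le\gamma'V_i+S_0^\rho,\qquad\gamma'<1. \tag{8}$$

*Bound at every time.* Let $t_i$ be the starting times of the cycles, and put $\Lambda=(\gamma')^{-1/T_0}$. By (8),
$$\mathbb E[\Lambda^{t_{i+1}}V_{i+1}\mid\text{past}]\le\Lambda^{t_i}V_i+c\Lambda^{t_i}.$$
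Given $t$, stop at the first index $i^*$ with $t_{i^*}\ge t-T_0$. This is a bounded stopping time, and summing the geometric series gives $\mathbb EV_{i^*}\le c$ uniformly in $t$.

By (8), the next $T_0$ values of $V$ also have bounded means. Time $t$ lies in one of the cycles $i^*,\dots,i^*+T_0$, and within a cycle $|x_t|^\rho\le c(V+\bar w^\rho)$. Hence $\sup_t\mathbb E|x_t|^\rho<\infty$. ∎

## Appendix B: Proof of Theorem 3

Let $I(q)$ be the mutual information of $(p_-,p_+)$ when the input "$-$" has probability $q$. Its maximizer $q^*$ lies in $(0,1)$. By the Cauchy–Schwarz inequality,
$$I''(q)=-\log e\int\frac{(p_+-p_-)^2}{qp_-+(1-q)p_+}\le-\|p_+-p_-\|_1^2 .$$
Hence $I(q)\le C-c(q-q^*)^2$.

*Lower bound on $F$.* Let $g(y)$ be the posterior probability of "$-$" under the prior $q^*$. It is a one-to-one function of $z(y)$. At each step, send a fixed function $m$ of $g(y_j)$ with $i$ values. Place each threshold at the $q^*$-quantile of $\theta$ given the earlier messages. Each message then adds $C-\mathbb E\,D_{\rm b}(g\,\|\,\mathbb E[g|m])$ bits of information about $\theta$, where $D_{\rm b}$ is binary divergence. For $i=Z<\infty$ the loss can be made zero, so $F(\log Z)=C$.

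For general $i$, the loss is $O(i^{-2})$, a known law for output quantization [20]. To see it here, write $g=\sin^2\psi$ and split $[0,\pi/2]$ into $i$ equal intervals. Let $\tilde\psi$ be the midpoint of the interval containing $\psi$, and put $\tilde g=\sin^2\tilde\psi$. Since $\sin(\psi+\tilde\psi)\le2\sin2\tilde\psi$,
$$\frac{(g-\tilde g)^2}{\tilde g(1-\tilde g)}=\frac{4\sin^2(\psi-\tilde\psi)\sin^2(\psi+\tilde\psi)}{\sin^22\tilde\psi}\le\frac{\pi^2}{i^2}.$$
The loss is at most $\mathbb E D_{\rm b}(g\|\tilde g)\le\pi^2i^{-2}\log e$. Taking $i=\lfloor2^R\rfloor$ gives $F(R)\ge C-c\,4^{-R}$.

*Upper bound on $F$.* Let $D(i)$ be the least mean squared distance from $z(y)$ to a set of $i$ points. For any search code, put $q_j=\mathbb P(\theta<\xi_j\mid y^{j-1})$. Then
$$I(\theta;M)\le I(\theta;Y)=\sum_j\mathbb EI(q_j)\le\tau C-c\sum_j\mathbb E(q_j-q^*)^2. \tag{9}$$
We claim that, for $j<\tau$,
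$$\mathbb E(q_j-q^*)^2+\mathbb E(q_{j+1}-q^*)^2\ge cD(|\mathcal M_j|). \tag{10}$$

Fix $y^{j-1}$, and let $q_0=\min\{q^*,1-q^*\}$. If $|q_j-q^*|>q_0/2$, the first term suffices. Otherwise, $g_j:=\mathbb P(\theta<\xi_j\mid y^j)$ is the image of $z(y_j)$ under a uniformly bi-Lipschitz bijection of $[0,1]$. Moreover, the conditional density of $y_j$ is at least $q_0(p_-+p_+)/2$.

The threshold $\xi_{j+1}$ is now a function of $m_j$. Suppose that $\xi_{j+1}\le\xi_j$. The likelihood of $y_j$ is constant on $\{\theta<\xi_j\}$, so $q_{j+1}=\varsigma g_j$ for a number $\varsigma\in[0,1]$ determined by $m_j$. Checking the cases $\varsigma\ge q^*$ and $\varsigma<q^*$ gives
$$|q_{j+1}-q^*|\ge q^*\,\big|g_j-\min\{1,q^*/\varsigma\}\big| .$$
If $\xi_{j+1}>\xi_j$, the same argument applies to the complementary probabilities. Thus $|q_{j+1}-q^*|$ is at least $q_0$ times the distance from $g_j$ to a fixed set of $|\mathcal M_j|$ points. This proves (10).

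Let $f$ be convex and nonincreasing, with $f(\log i)\le D(i)$ for all $i$. Combining (9), (10), and Jensen's inequality, and letting $\tau\to\infty$, gives
$$C-F(R)\ge cf(R).$$

If $R<\log Z$, choose an integer $i_0\le Z$ with $R<\log i_0$, and take $f(s)=D(i_0-1)(1-s/\log i_0)$. Since $D(i_0-1)>0$, we obtain $F(R)<C$.

If $z(y)$ has an absolutely continuous part, its law dominates a nonzero measure with bounded density. At least half of this measure lies at distance $c/i$ or more from any $i$ points. Hence $D(i)\ge c/i^2$, and we may take $f(s)=c\,4^{-s}$.

The statements about $R_0^*$ now follow from Theorem 2. ∎

## Appendix C: Proof of Theorem 4

### 1) Converse

Put $s=1/(1+\rho)$ and
$$n=\lceil1/r\rceil+1,\qquad\tau=n^4,\qquad\alpha=\frac1{2n^2},\qquad\varepsilon=\frac{e_n}3,\qquad\eta=\frac{\varepsilon^s}3 .$$
We show that, for small $r$,
$$R_\rho^*\ge r+\frac{\eta}{2n^6}. \tag{11}$$
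Since $-\frac1n\log e_n\to E_{\rm Ch}$, this gives the required bound on the exponent.

Consider a scheme whose rate is below the right side of (11), run with the comparator. In Lemma 2, take $\bar\kappa=1/\varepsilon$ and $N=2^{\tau/n}$, as Lemma 5 permits. We have $r-1/n\ge1/n^2$ and $\log(1/\varepsilon)=O(n)$, so (4) holds for small $r$.

For $\rho=0$, take $\kappa_k=\lambda_k=1$. Given the messages, the event $|x_t|\le u$ confines $\theta$ to a set of prior mass at most $ua^{-t}/L$. Lemma 2 gives (5) with $\chi=1$, and Lemma 3 rules out tightness.

For $\rho>0$, define the factors $\lambda_k$ given $\theta$ and the past as follows. If some word has probability above $1-\varepsilon$, set $\lambda_k=1$. Otherwise, split the words into two sets of probabilities $q$ and $1-q$, both at least $\varepsilon$. This is possible because $\varepsilon\le1/3$. Let $q(M)$ be the probability of the set containing $M$, and put
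$$\lambda_k=\frac{q(M)^{s-1}}W,\qquad W=q^s+(1-q)^s\ge1+\frac{\varepsilon^s}2 .$$
The inequality holds for small $\varepsilon$. In both cases, $\lambda_k$ has conditional mean one and is at most $1/\varepsilon$.

Set $\kappa_k=\lambda_k^{1/(1-s)}$. In the first case, each unreliable word has probability below $\varepsilon$. In the second, $\kappa_k\le1/(q(M)W)\le1/\varepsilon$ and $\kappa_kP_\theta(M)\le1/W\le1-\eta$. Thus (3) holds. With $\Pi=\kappa_1\cdots\kappa_K$ and $t$ in block $K$, Lemma 2 gives
$$\mathbb E\big[\mathbf 1\{|x_t|\le u\}\,\Pi\big]\le c\,u\,2^{-\gamma t}/L. \tag{12}$$

The density of $\mathbb Q$ is $\Pi^{1-s}$, so Jensen's inequality gives (5) with $\chi=1-s$. Fix $L$ as in Lemma 3, and take $t=K\tau-1$. Since $\rho s=1-s$, Hölder's inequality gives
$$\frac12\le\mathbb E\big[\mathbf 1_{\mathcal E_K}\Pi^{1-s}\big]\le\Big(\mathbb E\big[\mathbf 1_{\mathcal E_K}|x_t|^\rho\big]\Big)^s\Big(\mathbb E\big[\mathbf 1_{\mathcal E_K}|x_t|^{-1}\Pi\big]\Big)^{1-s}.$$
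On $\mathcal E_K$ we have $|x_t|\ge1$. By (12), the last expectation is at most
$$\int_1^\infty u^{-2}\min\{cu2^{-\gamma t},\varepsilon^{-K}\}\,du=O(t\,2^{-\gamma t}).$$
The actual state equals $x_t$ on $\mathcal E_K$, so its $\rho$th moment is unbounded. This proves (11).

### 2) Achievability

Fix $\sigma>\rho>0$, and put
$$n=\lfloor1/r\rfloor-1,\qquad d=\Big\lfloor\frac{\log(1/e_n)}{1+\sigma}\Big\rfloor,\qquad\zeta=c_02^{-d},\qquad R=\frac r{1-\zeta}.$$
The large constant $c_0$ will depend only on $\rho$ and $\sigma$. For small $r$ we have $\zeta\le r$.

Divide time into slots with boundaries $1+\lceil j/R\rceil$, $j\ge0$, and perform one comparison per slot. The rate is $R$. Each slot has at least $n$ samples, and $j$ consecutive slots expand the plant by at most $2^{1+(1-\zeta)j}$.

After the opening, the cycle repeatedly bisects the selected interval. It stops when the last $d$ bisection answers agree, or after $2^d$ bisections. If it stops after $J$ bisections, it returns the midpoint and $\ell=2^{1-J}$. Then
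$$a^T\ell\le32\cdot2^{-\zeta J}.$$
A cycle that zooms out stops at once and has $a^T\le16$. Choose $G\ge2$ with $16^\rho2^\sigma G^{\rho-\sigma}\le1/4$, and set $H=4(16G)^\rho$. We bound three contributions to $\mathbb E_\theta X$.

*Zooming out.* For $|\theta|>1$, the choices of $G$ and $H$ give $X\le1/4$. For $|\theta|\le1$, zooming out requires an error, and it contributes at most $3e_n(16G)^\rho=o(1)$.

*Bisection without error.* For $|\theta|>1$, we have $X\le32^\rho/H\le1/4$. For $|\theta|\le1$, the true answers are i.i.d. fair bits. They complete a run of length $d$ at a given step with probability at most $2^{1-d}$. The contribution is at most
$$32^\rho\Big(2^{1-d}\sum_{j\ge1}2^{-\rho\zeta j}+2^{-\rho c_0}\Big)=O(1/c_0).$$

*Bisection with an error.* Let the first error occur at bisection $j$, with $j=0$ denoting the opening. This has probability at most $3e_n$. From then on, $\theta$ lies outside the current interval, so all later true answers agree. Each subsequent group of $d$ slots therefore ends the cycle unless it contains another error. Since $d\,e_n2^{\sigma d}\le d\,2^{-d}\le1/2$, the conditional mean of $2^{\sigma(J-j)}$ is at most
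$$2^{\sigma d}\sum_{i\ge0}\big(d\,e_n2^{\sigma d}\big)^i\le2^{\sigma d+1}.$$
Also $|\theta-\hat\theta|\le2^{2-j}\max\{1,|\theta|\}$, so $X\le c\,2^{-\rho\zeta j}2^{\sigma(J-j)}$. Summing over $j$ bounds this contribution by $c\,e_n2^{\sigma d}/\zeta=O(1/c_0)$.

For large $c_0$ and small $r$, we obtain $\sup_\theta\mathbb E_\theta X\le1/2$. Lemma 4 gives
$$R_\rho^*-r\le\frac{r\zeta}{1-\zeta}=2^{-(1+o(1))E_{\rm Ch}/((1+\sigma)r)} .$$
Letting $\sigma\downarrow\rho$ proves the theorem for $\rho>0$. For $\rho=0$, use $R_0^*\le R_\rho^*$ and let $\rho\downarrow0$. ∎
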